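# A Sharp One-Half Barrier for Holding Strongly Non-Gaussian Oscillator States in Quantum Cascades with Pure Field Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how well a pure one-mode state can be held in a stable linear quantum system that is driven, through a field and without feedback, by an arbitrary quantum source. Performance is measured by long-run average fidelity. For each fixed linear system, it is at most a constant times a power of the Gaussian fidelity $\mathcal G$ of the target, whatever the dimension, energy or time dependence of the source. When the linear system is also optimized, the supremum is at least $1/2$ for every target, tends to exactly $1/2$ as $\mathcal G\to0$, and equals $1$ only for Gaussian targets. Over all passive linear systems, the supremum for the $n$-photon state has exact order $n^{-1/3}$. The lower bounds are approached in steady state by time-invariant finite-level sources with sufficiently many levels and auxiliary channels.

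## I. Introduction

A common way to produce non-classical light is to let a nonlinear source emit into a transmission line and to filter the emission with a cavity. The two devices share no interaction Hamiltonian, so they form a cascade [2]–[4]. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [1] were motivated by this arrangement. They characterized the quantum stochastic differential equations (QSDEs) that describe a two-level source followed by a linear system, and they proposed direct interaction as the next step. This leaves a basic design question. Which states can pure field coupling hold in the oscillator, and when is direct interaction or feedback unavoidable?

The question has been studied one source at a time. The cavity states reached with a two-level source were charted in [7]. Wigner negativity in filtered steady-state fluorescence was predicted in [8], [9] and observed in [10]. Cavity QED sources [11] and squeezed drives [12] give further examples, and pulsed drives were found numerically to do much better than steady ones [13]. It was noted in [9] that continuous driving leaves no single well-defined emission mode. These results do not say whether a larger or better designed source could do arbitrarily well. Neither do limits on the Gaussian conversion of a given resource state [14], since here the resource is unrestricted.

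This paper gives limits that hold for every source. The target is a pure state $\psi$ of one oscillator in a stable linear system, and $\mathcal G(\psi)$ is its largest fidelity with a pure Gaussian state. There are three results on the best long-run average fidelity.

1. For a fixed linear system it is polynomially small in $\mathcal G$. For a resonant cavity it lies between $\mathcal G$ and $6\mathcal G^{1/4}$.
2. Over all linear systems it lies between $\frac12$ and $\frac12+\frac58\mathcal G^{1/16}$, and it equals one only for Gaussian targets.
3. Over all passive linear systems it has order $n^{-1/3}$ for the $n$-photon state, and it is below $0.79$ for one photon.

The upper bounds come from physical realizability alone. Whatever the source does, the oscillator variables at two times have a fixed commutator. They are related as if by a beam splitter whose transmissivity passes through every value between one and zero. The main estimate shows that, for most transmissivities, a strongly non-Gaussian state cannot be present at both times.

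The link between beam splitters and Gaussianity is the quantum Darmois–Skitovich theorem [15]. It underlies recent Gaussianity tests [16]–[18], which act on independent copies of a state. Here the second port is controlled by the source, and small Gaussian fidelity is the main concern. Bounding a sum of Weyl operators through their commutation phases is an idea used in stabilizer testing [19]. The Fock state estimate refines the contour method of [21].

The paper is organized as follows. Section II describes the cascade and the performance index. Section III collects the two-time relations. Section IV treats a fixed linear system, and Section V optimizes over linear systems. Section VI gives conclusions. The proofs are in the appendix.

## II. Sources, Filters and their Cascade

### A. Notation

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $J_m=I_m\otimes J$ and $\xi\wedge\eta=\xi^TJ\eta$. On $\mathbb R^2$, $d\xi$ denotes Lebesgue measure divided by $2\pi$. Inner products are antilinear in the first argument. The letter $C$ denotes absolute constants.

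A *canonical pair* is $z=(q,p)^T$ with $[z,z^T]=iJ$. Commutation relations are understood in Weyl form, for the operators $D(\xi)=e^{i\xi^Tz}$. A state $\rho$ of the pair has characteristic function $\chi_\rho(\xi)=\operatorname{Tr}\rho D(\xi)$. For unit vectors $\gamma,\psi$, the Parseval relations [23] are

$$
\operatorname{Tr}\rho\sigma=\int\overline{\chi_\rho}\,\chi_\sigma\,d\xi,\qquad \int|\langle D(\zeta)\gamma,\psi\rangle|^2d\zeta=1. \tag{1}
$$

Characteristic functions thus have $L^2$ norm at most one. Their pointwise convergence therefore implies convergence of the fidelity with any pure state.

Throughout, $\psi$ is a one-mode unit vector, $\chi=\chi_\psi$ and $g=|\chi|^2$. By (1), $g$ is an even probability density, $g\le1$, and

$$
g(\zeta)=\int g(\xi)e^{i\zeta\wedge\xi}d\xi. \tag{2}
$$

Define

$$
\mathcal G(\psi)=\sup_{\gamma\ \text{pure Gaussian}}|\langle\gamma,\psi\rangle|^2,\qquad \mathcal P(\psi)=2\int g^2\,d\xi .
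$$

For any state $\sigma$, the number $2\int|\chi_\sigma|^4d\xi$ is the purity of one output of a balanced beam splitter fed with $\sigma\otimes\sigma$. Hence it is at most one (compare [20]). In particular, $\mathcal P\le1$.

### B. Linear open quantum systems

Let $\bar W$ be the vector of quadratures of $m$ boson fields, with $d\bar Wd\bar W^T=(I+iJ_m)dt$. A system of $n_x$ oscillators has variables $x$ with $[x,x^T]=2i\Theta$, where $\Theta=J_{n_x}$.

**Definition 1.** A *filter* $\Sigma$ is a linear QSDE $dx=Ax\,dt+B\,d\bar W$ with real matrices, $A$ Hurwitz, and

$$
A\Theta+\Theta A^T+BJ_mB^T=0. \tag{3}
$$

Its *observed mode* is its first oscillator, $z=Ex/\sqrt2$ with $E=(I_2\ \ 0)$. Its *impulse response* is $h(t)=Ee^{At}B$. The filter is *passive* if $A\Theta=\Theta A$ and $BJ_m=\Theta B$.

Condition (3) is the physical realizability condition for the state equation [5], [1]. The *resonant cavity* is the passive filter with $A=-\frac\kappa2I_2$ and $B=-\sqrt\kappa I_2$.

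### C. Cascades with an arbitrary source

**Definition 2.** A *source* is a family of unitaries $U(T)$, acting on the fields and on a separable auxiliary space, such that $\bar Y(t)=U(T)^\dagger\bar W(t)U(T)$ does not depend on $T\ge t$. The *cascade* of the source and $\Sigma$ is

$$
dx=Ax\,dt+B\,d\bar Y. \tag{4}
$$

This covers every open system with a unitary Hudson–Parthasarathy evolution [6]. The source may be infinite-dimensional or time varying, and it may have further channels. For a two-level source, $d\bar Y=C_2x_2\,dt+d\bar W$, and (4) is the bilinear-linear cascade of [1].

A *finite-level source* is given by constant $(I,L,\mathcal H)$ parameters on some $\mathbb C^d$, with finitely many vacuum input channels. One output drives the filter and the others are discarded.

### D. Holding fidelity

Let $\Pi(t)$ be the projector onto the state $\psi$ of the pair $z(t)$, and let $f(t)=\langle\Pi(t)\rangle$.

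**Definition 3.** The *holding fidelity* of $\psi$ in $\Sigma$ is

$$
F(\psi,\Sigma)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt .
$$

The supremum is over all sources and all joint initial states of source, filter and fields. The supremum of $F(\psi,\Sigma)$ over all filters is $F^*(\psi)$. The supremum over passive filters is $F_{\rm pas}(\psi)$.

In steady state the average is the usual fidelity. A lower bound is said to be *approached by finite-level sources* if it is achieved to any accuracy by $\lim_{t\to\infty}f(t)$, with a finite-level source and a one-input filter, from every initial state of the two devices.

## III. Some Two-Time Relations

Set $M(t)=Ee^{At}E^T$ and $\lambda(t)=\det M(t)$.

**Lemma 1.** For every source and $t\ge s\ge0$,

$$
[z(t),z(s)^T]=iM(t-s)J. \tag{5}
$$

The function $\lambda$ is real analytic, $\lambda(0)=1$, and $\lambda(t)\to0$ as $t\to\infty$. If the filter is passive, then $M(t)$ is $\sqrt{\lambda(t)}$ times a rotation, and $d(s,t)=\sqrt{1-\lambda(|t-s|)}$ satisfies the triangle inequality.

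The next lemma converts two-time estimates into bounds on the holding fidelity.

**Lemma 2.** Suppose that $\|\Pi(t)\Pi(s)\|\le\tau(|t-s|)$ for every source, where $\tau$ is measurable. Let $\nu$ be a probability measure concentrated on a bounded set $S\subset[0,\infty)$. Then

$$
F(\psi,\Sigma)\le\sup_{t\in S}\int\tau(|t-s|)\,d\nu(s).
$$

In particular, $F(\psi,\Sigma)\le\frac12(1+\tau(t))$ for every $t>0$.

Let $\xi_1,\dots,\xi_4$ be independent with density $g$, and put

$$
\varphi_1(\mu)=\mathbb E\,e^{i\mu\,\xi_1\wedge\xi_2},\qquad
\varphi_2(\mu)=\mathbb E\,e^{i\mu(\xi_1-\xi_3)\wedge(\xi_2-\xi_4)} .
$$

**Lemma 3.** Let $z,z'$ be canonical pairs with $[z',z^T]=iMJ$, and let $\lambda=\det M$. Let $\Pi,\Pi'$ be their projectors onto $\psi$, and let $\tau=\|\Pi'\Pi\|$.

i. If $\lambda\ne0$, then $\tau^{16}\le\lambda^{-4}\varphi_2(1-\lambda)$.

ii. If $0<\lambda<1$, then $\tau^8\le\mathcal P(\psi)/(4\lambda(1-\lambda))$.

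iii. If $M=cI_2$ with $0<c<1$, then $\tau^4\le\varphi_1(c)/(1-c^2)$.

iv. Let $\psi=|n\rangle$ with $n\ge1$, and let $M$ be $\sqrt\lambda$ times a rotation. If $\frac12\le\lambda<1$, then $\tau\le C(n(1-\lambda))^{-1/3}$. If $n=1$ and $\lambda=\frac13$, then $\tau=3^{-1/2}$.

Parts i and ii depend on $M$ only through its determinant, so they apply to active filters as well. The next lemma shows that $\varphi_1$ and $\varphi_2$ are small on average when $\mathcal G$ is small.

**Lemma 4.** For $j=1,2$, the function $\varphi_j$ is even, takes values in $[0,1]$, and satisfies

$$
\int_0^1\varphi_j(\mu)\,d\mu\le e\sqrt{2\pi}\,\mathcal G(\psi)<7\,\mathcal G(\psi).
$$

## IV. Limits for a Fixed Filter

The lower bounds use periodic pulse trains. The following lemma says that a time-invariant bilinear system can emulate such a train.

**Lemma 5.** Let $\Phi$ be a unit vector with finite mean photon number in the Fock space over $L^2[0,T]$. Drive a one-input filter with independent copies of $\Phi$ on the intervals $[kT,(k+1)T]$, $k\in\mathbb Z$. Let $\bar f$ be the fidelity with $\psi$, averaged over a period. Then there are finite-level sources for which $\lim_{t\to\infty}f(t)$ exists, is independent of the initial state of the devices, and is arbitrarily close to $\bar f$.

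**Theorem 1.** Let $\Sigma$ be a filter.

i. There are constants $C_\Sigma$ and $p_\Sigma$ such that $F(\psi,\Sigma)\le C_\Sigma\,\mathcal G(\psi)^{1/p_\Sigma}$ for all $\psi$.

ii. If $\Sigma$ consists of one oscillator, with any number of channels, then $F(\psi,\Sigma)\le1.4\,\mathcal G(\psi)^{1/16}$.

iii. If $\Sigma$ is a resonant cavity, then

$$
\mathcal G(\psi)\le F(\psi,\Sigma)\le6\,\mathcal G(\psi)^{1/4}.
$$

The lower bound is approached by finite-level sources.

Thus a cavity can hold a state with appreciable fidelity only if some Gaussian state already has appreciable fidelity with it.

## V. Limits over All Filters

### A. General filters

The constants in Theorem 1.i cannot be chosen independently of the filter. The next theorem, which is the main result, gives the uniform limit.

**Theorem 2.** For every pure one-mode state $\psi$,

$$
\max\left\{\tfrac12,\ \mathcal G(\psi)\right\}\le F^*(\psi)\le\tfrac12+\tfrac12\min\left\{\tfrac54\,\mathcal G(\psi)^{1/16},\ \mathcal P(\psi)^{1/8}\right\}.
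$$

The lower bound is approached by finite-level sources.

**Corollary 1.** If $\mathcal G(\psi_k)\to0$, then $F^*(\psi_k)\to\frac12$. Moreover, $F^*(\psi)=1$ if and only if $\psi$ is Gaussian.

*Remark:* The filters that approach $\frac12$ act as a sample-and-hold circuit. They read one quadrature through a short window and the other through a long one. The source writes the target into every second time slot and squeezes the remaining modes. The target is then present for almost half of the time.

### B. Passive filters

For passive filters there is no floor at one half.

**Theorem 3.** For every pure one-mode state, $F_{\rm pas}(\psi)\le2\,\mathcal P(\psi)^{1/8}$. There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$,

$$
c_1n^{-1/3}\le\mathcal G(|n\rangle)\le F_{\rm pas}(|n\rangle)\le c_2n^{-1/3}.
$$

In addition, $F_{\rm pas}(|1\rangle)\le\frac12(1+3^{-1/2})<0.79$.

For Fock states, then, no source and passive network improves on a Gaussian state by more than a constant factor. By contrast, $F^*(|n\rangle)\to\frac12$.

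*Remark:* The upper bounds in Theorem 3 use only Lemma 1, without analyticity. Those properties also hold for the time translates of any normalized, compactly supported temporal mode, with $M$ given by its autocorrelation. The bounds therefore apply to every such mode of a stationary output field, including the boxcar modes of [8]–[10].

## VI. Conclusions and Future Research

Physical realizability limits the pure one-mode states that a cascade can hold in a stable linear system, for sources of any size and energy. For strongly non-Gaussian targets, the limit tends to zero for each fixed filter and to one half when the filter is optimized. Exceeding these bounds requires breaking (5). An interaction Hamiltonian of the kind proposed in [1] can do so, as can the feedback and nonlinear dissipation used in [24], [25].

The constant $\frac12$ and the exponent $\frac13$ are sharp. The exponents $\frac1{16}$, $\frac18$ and $\frac14$ are not claimed to be. Mixed and multimode targets are not treated. It also remains open whether $F_{\rm pas}$ is bounded by a power of $\mathcal G$ for all targets.

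## Appendix: Proofs of Results

*Proof of Lemma 1:* The unitary $U(T)$ commutes with $x(0)$. On $[0,T]$, the solution of (4) is therefore unitarily equivalent to the solution driven by $\bar W$. By (3), that solution satisfies $[x(s),x(s)^T]=2i\Theta$. It also commutes with later input increments. Hence $[x(t),x(s)^T]=2ie^{A(t-s)}\Theta$, which gives (5). The properties of $\lambda$ follow from its definition and from stability.

For a passive filter, $A$ and $B$ are complex linear. Thus $M(t)$ is multiplication by a complex number $c(t)$, and $\lambda=|c|^2$. Condition (3) becomes $A+A^T+BB^T=0$, so

$$
e^{At}=\int_0^\infty e^{A(t+u)}BB^Te^{A^Tu}du .
$$

Consequently $c(t-s)$ is the inner product of two translates of a unit vector in $L^2(\mathbb R;\mathbb C^m)$. Then $d(s,t)$ is the trace distance between the corresponding rank-one projectors. ∎

*Proof of Lemma 2:* Call the supremum $\beta$ and fix $u\ge0$. For vector-valued $\phi\in L^2(\nu)$, put $R\phi=\int\Pi(u+s)\phi(s)\,d\nu(s)$. Then $RR^\dagger=\int\Pi(u+s)\,d\nu(s)$, while $R^\dagger R$ has kernel $\Pi(u+t)\Pi(u+s)$. The Schur test gives $\|R\|^2\le\beta$. Hence $\int f(u+s)\,d\nu(s)\le\beta$.

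Average this over $u\in[0,T]$. Since $S$ is bounded, the left side differs from $T^{-1}\int_0^Tf$ by $O(1/T)$. For the last assertion, take $\nu$ uniform on $\{0,t\}$ and $\tau(0)=1$. ∎

*Proof of Lemma 3:* Put $\mu=1-\lambda$ and $y=z'-Mz$. Since $MJM^T=\lambda J$,

$$
[y,z^T]=0,\qquad[y,y^T]=i\mu J.
$$

The operators $V(\xi)=e^{i\xi^Ty}$ commute with $\Pi$ and satisfy $V(\xi)V(\eta)=e^{-i\mu\xi\wedge\eta}V(\eta)V(\xi)$.

Let $\Psi$ be a unit vector in the range of $\Pi$, and let $\rho'$ be the state it induces on $z'$. Then

$$
\chi_{\rho'}(\xi)=\chi(M^T\xi)\,\langle\Psi,V(\xi)\Psi\rangle, \tag{6}
$$

and $\tau^2$ is the supremum of $\langle\psi,\rho'\psi\rangle$ over such $\Psi$.

*Part i.* Let $u(\xi)=\overline{\chi(\xi)}\chi(M^T\xi)$, which is integrable, and let $\mathcal B=\int u(\xi)V(\xi)\,d\xi$. By (1) and (6), $\tau^2\le\|\mathcal B\|$. For a unit vector $\phi$, commuting the two Weyl operators gives

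$$
\|\mathcal B\phi\|^2=\iint\overline{u(\xi)}u(\eta)\,e^{i\mu\xi\wedge\eta}\,\langle V(-\eta)\phi,V(-\xi)\phi\rangle\,d\xi\,d\eta .
$$

Define

$$
w(\xi)=\frac{\overline{u(\xi)}}{|\chi(\xi)|}V(-\xi)\phi,\qquad
K(\eta,\xi)=|\chi(\eta)|\,e^{i\mu\xi\wedge\eta}\,|\chi(\xi)|,
$$

with $w=0$ where $\chi=0$. The double integral equals $\iint K(\eta,\xi)\langle w(\eta),w(\xi)\rangle\,d\xi\,d\eta$. Also $\int\|w\|^2d\xi\le\int g(M^T\xi)\,d\xi=1/|\lambda|$. Therefore $\|\mathcal B\|^2\le\|K\|/|\lambda|$, where $K$ acts on $L^2(d\xi)$. Finally,

$$
\|K\|^4\le\operatorname{Tr}(K^\dagger K)^2=\varphi_2(\mu).
$$

Thus $\tau^{16}\le\|\mathcal B\|^8\le\lambda^{-4}\varphi_2(\mu)$.

*Parts ii and iii.* Now $y/\sqrt\mu$ is a canonical pair. If $\sigma$ is its state, the last factor in (6) is $\chi_\sigma(\sqrt\mu\,\xi)$. By the Cauchy–Schwarz inequality,

$$
\langle\psi,\rho'\psi\rangle^2\le\operatorname{Tr}\rho'^2=\int g(M^T\xi)|\chi_\sigma(\sqrt\mu\,\xi)|^2d\xi\le\Big(\frac{\mathcal P}{2\lambda}\Big)^{1/2}\Big(\frac1{2\mu}\Big)^{1/2}.
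$$

This proves ii. If $M=cI_2$, then (1), (6) and the Cauchy–Schwarz inequality give

$$
\langle\psi,\rho'\psi\rangle^2\le\mu^{-1}\int g(\xi)g(c\xi)\,d\xi .
$$

By (2), the integral equals $\varphi_1(c)$. This proves iii.

*Part iv.* Fock projectors are rotation invariant, so one may take $M=cI_2$ with $c=\sqrt\lambda$. Put $s=\sqrt\mu$. Then $z'$ is one output of a beam splitter with inputs $z$ and $y/s$. The beam splitter conserves total photon number, so $\tau=\sup_{k\ge0}|d_k|$, where $d_k$ is its diagonal matrix element at $|n,k\rangle$. Expanding in creation operators shows that $d_k$ is the constant term of

$$
H(\zeta)=(c+s\zeta)^n(c-s/\zeta)^k .
$$

For $n=1$ and $c^2=\frac13$, this gives $d_k=(1-2k)3^{-(k+1)/2}$. The largest modulus is $3^{-1/2}$.

Now let $c\ge s$. One may assume $ns^2\ge1$. For $k=0$, $|d_0|=c^n\le e^{-ns^2/2}$. For $k\ge1$, average $H$ over the circle $\zeta=\sqrt{k/n}\,e^{i\theta}$. Put

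$$
\alpha=2cs\sqrt{nk},\qquad N=s^2(n+k),\qquad b(\theta)=s^2(k-n)+\alpha\cos\theta,
$$

and $v=(c+s\zeta)(c-s/\zeta)$. With primes denoting $\theta$-derivatives, direct calculation gives

$$
|c+s\zeta|^2=1+\frac bn,\qquad|c-s/\zeta|^2=1-\frac bk,\qquad vH'=ibH .
$$

Hence $|H|^2\le e^be^{-b}=1$. The function $|vH|^2=(1+b/n)^{n+1}(1-b/k)^{k+1}$ is maximized over $-n\le b\le k$ at a point where $1+b/n\le1+1/n$ and $1-b/k\le1+1/k$. Thus $|vH|\le4$. Also,

$$
|v'|\le cs(n+k)/\sqrt{nk}\le2N/\alpha .
$$

On any arc where $b\neq0$, integration by parts gives

$$
\int H\,d\theta=-i\Big[\frac{vH}b\Big]+i\int\Big(\frac{v'H}b-\frac{vHb'}{b^2}\Big)d\theta. \tag{7}
$$

Suppose $\alpha\le N/4$. Since $c\ge s$, one has $\alpha^2+s^4(k-n)^2\ge N^2$. It follows that $|b|\ge N/2$ everywhere. Applying (7) to the whole circle gives

$$
|d_k|\le\frac{2}{s\sqrt{nk}}+\frac4N\le6(ns^2)^{-1/2}.
$$

Suppose instead $\alpha>N/4$, so that $|v'|\le8$. For $\delta>0$, the set $\{|b|\le\delta\}$ has length at most $C\sqrt{\delta/\alpha}$. Its complement splits into at most four arcs on which $b$ is monotone. By (7), each contributes at most $C/\delta$. Taking $\delta=\alpha^{1/3}$ gives $|d_k|\le C\alpha^{-1/3}$, and $\alpha>ns^2/4$. ∎

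*Proof of Lemma 4:* Write $\varphi_j(\mu)=\mathbb Ee^{i\mu X\wedge Y}$, with $X,Y$ independent and identically distributed. By (2), $\mathbb Ee^{i\zeta\wedge Y}=g(\zeta)^j$. Hence $\varphi_j(\mu)=\mathbb E\,g(\mu X)^j$, which is even and lies in $[0,1]$. By symmetry between $X$ and $Y$,

$$
\int_{\mathbb R}e^{-\mu^2/2}\varphi_j\,d\mu=\sqrt{2\pi}\,\mathbb Ee^{-(X\wedge Y)^2/2}
\le2\sqrt{2\pi}\,\mathbb E\big[1_{|Y|\le|X|}\,e^{-(X\wedge Y)^2/2}\big]. \tag{8}
$$

Fix $X\ne0$. The quadratic form

$$
\mathcal Q(Y)=(X\wedge Y)^2+(X^TY)^2/|X|^4
$$

has eigenvalues $|X|^2$ and $|X|^{-2}$. Therefore $e^{-\mathcal Q/2}=|\chi_\gamma|^2=:g_\gamma$ for a squeezed vacuum state $\gamma$. The bracket in (8) is at most $e^{1/2}g_\gamma(Y)$. Applying (2) to $\gamma$,

$$
\mathbb E\,g_\gamma(Y)=\int g_\gamma\,g^j\,d\zeta\le\int g_\gamma\,g\,d\zeta .
$$

By (1), the function $k(\zeta)=|\langle D(\zeta)\gamma,\psi\rangle|^2$ has integral one and is the symplectic Fourier transform of $\overline{\chi_\gamma}\chi$. Also $k\le\mathcal G$. Plancherel's theorem gives

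$$
\int g_\gamma\,g\,d\zeta=\int k^2d\zeta\le\mathcal G .
$$

So (8) is at most $2\sqrt{2\pi e}\,\mathcal G$. Its left side is at least $2e^{-1/2}\int_0^1\varphi_j\,d\mu$. ∎

The lower bounds use two elementary facts.

*Continuity in the impulse response.* For a real $2\times2$ matrix function $h$ on $[0,\infty)$, put

$$
z_h(t)=\frac1{\sqrt2}\int_{-\infty}^th(t-s)\,d\bar Y(s),\qquad\|h\|_*=\sum_{k\ge0}\|h\|_{L^2[k,k+1]} .
$$

Suppose the mean photon number in each unit interval is at most $\bar n$. The standard bounds for creation and annihilation operators, with Minkowski's inequality, show that each component of $z_h(t)$ has root mean square at most $C\sqrt{1+\bar n}\,\|h\|_*$. For field quadratures $R,R'$,

$$
|\langle e^{iR}\rangle-\langle e^{iR'}\rangle|\le\langle(R-R')^2\rangle^{1/2}+\tfrac12|[R,R']| .
$$

Consequently $\langle e^{i\xi^Tz_h(t)}\rangle$ is continuous in $h$ for the norm $\|\cdot\|_*$, uniformly in $t$ and over all such inputs.

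*Laguerre chains.* Let $\ell_1,\ell_2,\dots$ be the Laguerre basis of $L^2(0,\infty)$, where $\ell_j$ has Laplace transform $\sqrt2(s-1)^{j-1}/(s+1)^j$. Cascade $K$ resonant cavities with $\kappa=2$. Each has transfer function $(s-1)/(s+1)$, so the $j$th cavity has impulse response $-\ell_jI_2$.

Now number the cavities from the output end, with annihilation operators $a_j$. The output annihilation field is $\sum_j\ell_j(t)a_j(0)$ plus a linear function of input annihilators. With vacuum input, the chain therefore emits its initial state into the modes $\ell_1,\dots,\ell_K$, and all other output modes are in vacuum.

*Proof of Lemma 5:* Extend $\Phi$ by vacuum to $L^2(0,\infty)$, and let $\bar n$ be its mean photon number. Let $\Phi_K$ be its normalized projection onto the states with at most $K$ photons, all in the modes $\ell_1,\dots,\ell_K$. Then $\Phi_K\to\Phi$. The projection commutes with photon number, so $\Phi_K$ has mean photon number at most $2\bar n$ for large $K$.

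Let $\mathcal K$ be the finite-dimensional space of states of the $K$-cavity chain with at most $K$ photons, and regard $\Phi_K$ as an element of it. The Hamiltonian and the coupling operator of the chain leave $\mathcal K$ invariant. With vacuum input, restricting them to $\mathcal K$ does not change the evolution of states in $\mathcal K$.

Take the source on $\mathbb C^K\otimes\mathcal K$ with this Hamiltonian and coupling operator. Add one discarded channel for each of the operators

$$
\sqrt{K/T}\,|j+1\rangle\langle j|\otimes I\quad(j<K),\qquad
\sqrt{K/T}\,|1\rangle\langle K|\otimes|\Phi_K\rangle\langle e_r|,
$$

where $e_r$ runs over an orthonormal basis of $\mathcal K$. The sum of $L^\dagger L$ over these channels is $(K/T)I$. After they are traced out, the first factor is a clock that steps at Poisson times of rate $K/T$. Every $K$th step replaces the state of the chain by $\Phi_K$.

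The gaps between resets are independent, with mean $T$ and variance $T^2/K$. Given the reset times, the output is a product over the gaps. Each factor is $\Phi_K$, shifted to the start of its gap and restricted to that gap.

Fix $K$. The clock is a finite irreducible Markov chain, so the output on any window $[t-R,t]$ converges to its stationary law as $t\to\infty$. The photon flux is bounded, so continuity in $h$ allows $R\to\infty$. The contribution $Ee^{At}x(0)$ of the filter's initial state disappears, because its Weyl operators tend strongly to the identity. Thus the characteristic function of $z(t)$ converges, and so does $f(t)$, to limits independent of the initial state.

Now let $K\to\infty$. The stationary reset times converge in law to $T\mathbb Z$ with a uniformly distributed shift. For a compactly supported test function, the conditional characteristic function of the output is a finite product. Its factors depend continuously on the reset times and on $\Phi_K$. It therefore converges in expectation to the period average for the train of copies of $\Phi$.

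The stationary photon flux is at most $2\bar n/T$, uniformly in large $K$. Continuity in $h$ extends the convergence to the impulse response of the filter. The steady-state fidelities hence tend to $\bar f$. ∎

*Proof of Theorem 1:* For the upper bounds, use Lemma 2 with $\nu$ uniform on $[0,T]$. It gives

$$
F(\psi,\Sigma)\le\frac2T\int_0^T\tau(t)\,dt. \tag{9}
$$

*Part i.* The function $\mu=1-\lambda$ is analytic and nonconstant, so it vanishes at $0$ to some finite order $r$. Choose $T$ such that $|\mu|\le\frac12$ on $[0,T]$ and $\mu'\ne0$ on $(0,T]$. Put $p=\max\{16,r+1\}$. Lemma 3.i allows $\tau=2^{1/4}\varphi_2(\mu)^{1/p}$. By Hölder's inequality,

$$
\int_0^T\varphi_2(\mu)^{1/p}dt\le\Big(\int_0^T\varphi_2(\mu)|\mu'|\,dt\Big)^{1/p}\Big(\int_0^T|\mu'|^{-1/(p-1)}dt\Big)^{1-1/p}.
$$

The first integral on the right is at most $7\mathcal G$ by Lemma 4. The second is finite because $r<p$, and it depends only on $\Sigma$.

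*Part ii.* Here $\lambda(t)=e^{t\operatorname{Tr}A}$. Rescale time so that $\lambda(t)=e^{-t}$, and take $T=\frac15$. Jensen's inequality in Lemma 2, followed by Lemmas 3.i and 4, gives

$$
F^{16}\le10\int_{e^{-1/5}}^1\lambda^{-5}\varphi_2(1-\lambda)\,d\lambda\le70e\,\mathcal G .
$$

Finally, $(70e)^{1/16}<1.4$.

*Part iii.* Rescale time so that $M(t)=e^{-t}I_2$, and take $T=1$. On $[0,1]$, $1-e^{-2t}\ge0.86\,t$. Then (9), Lemmas 3.iii and 4, and Hölder's inequality give

$$
F\le2(7e\,\mathcal G)^{1/4}\Big(\int_0^1(0.86\,t)^{-1/3}dt\Big)^{3/4}\le6\,\mathcal G^{1/4}.
$$

For the lower bound, fix a pure Gaussian state $\gamma$ and a real orthonormal basis of $L^2[0,1]$. Form $\Phi$ by placing the centered version of $\gamma$ in each of the first $N$ modes and vacuum in the others, and then adding a constant displacement.

The impulse response of the cavity is a real scalar function of unit norm and nonzero integral. The displacement can therefore be chosen so that $z(t)$ has the mean of $\gamma$. The state of $z(t)$ is Gaussian. Its covariance is a convex combination of those of $\gamma$ and the vacuum, and for each $t$ the weight of $\gamma$ tends to one as $N\to\infty$. Hence $\bar f\to|\langle\gamma,\psi\rangle|^2$. Apply Lemma 5 and optimize over $\gamma$. ∎

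*Proof of Theorem 2:* By Lemma 4, some $\lambda_0\in(0,1)$ satisfies $\varphi_2(1-\lambda_0)\le35\,\mathcal G\lambda_0^4$. Otherwise $\int_0^1\varphi_2\,d\mu$ would be at least $7\mathcal G$.

By Lemma 1, every filter has a lag $t$ with $\lambda(t)=\lambda_0$. At that lag, Lemma 3.i gives $\tau\le(35\,\mathcal G)^{1/16}\le\frac54\mathcal G^{1/16}$. Every filter also has a lag with $\lambda(t)=\frac12$, where Lemma 3.ii gives $\tau\le\mathcal P^{1/8}$. The last assertion of Lemma 2 yields the upper bound.

Theorem 1.iii gives $F^*\ge\mathcal G$. It remains to approach $\frac12$. Fix $0<\delta<1$ and consider first the ideal response

$$
h=\operatorname{diag}(u,v),\qquad u=\delta^{-1}1_{[1,1+\delta]},\qquad v=1_{[0,2+\delta]} .
$$

It satisfies $\int uv\,dt=1$, so $z_h(t)$ is a canonical pair. Write $Q(r)=2^{-1/2}\int r\,d\bar Y_1$ and $P(r)=2^{-1/2}\int r\,d\bar Y_2$. Let $z_0=(Q(1_{[0,1]}),P(1_{[0,1]}))^T$.

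For $1+\delta\le t\le2$, the window $[t-1-\delta,t-1]$ lies in $[0,1]$. The window $[t-2-\delta,t]$ contains $[0,1]$ and lies in $[-1,2]$. Hence

$$
z_h(t)=z_0+\big(Q(r_t),\,P(r'_t)\big)^T, \tag{10}
$$

where $r_t\in L^2[0,1]$ has zero integral and $r'_t$ is supported in $[-1,0]\cup[1,2]$.

Take period $T=2$ and build $\Phi$ as a product state.

- The mode $z_0$ is in a state $\psi'$ with finite mean photon number and $|\langle\psi,\psi'\rangle|^2\ge1-\delta$.
- The first $N$ modes of a real orthonormal basis of the zero-integral functions on $[0,1]$ are in squeezed vacuum, with $Q$-variance $1/N$.
- The first $N$ modes of a real orthonormal basis of $L^2[1,2]$ are in squeezed vacuum, with $P$-variance $1/N$.
- All other modes are in vacuum.

The terms $z_0$, $Q(r_t)$ and $P(r'_t)$ in (10) involve independent modes. The last two have zero mean, and their variances tend to zero as $N\to\infty$. So for each $t\in[1+\delta,2]$, the characteristic function of $z_h(t)$ tends to $\chi_{\psi'}$. By dominated convergence, for large $N$ the period-averaged fidelity exceeds $\frac12(1-\delta)^2-\delta$. Fix such an $N$.

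Next, replace $h$ by the response of a filter. The span of the $\ell_j$ consists of polynomials times $e^{-t}$. It is dense in $L^2(e^tdt)$, by completeness of the Laguerre polynomials, and the norm of that space controls $\|\cdot\|_*$. Thus $u$ and $v$ can be approximated in $\|\cdot\|_*$ by

$$
\tilde u=-\sum_{j\le K}\alpha_j\ell_j,\qquad\tilde v=-\sum_{j\le K}\beta_j\ell_j,
$$

with real coefficients, normalized so that $\alpha^T\beta=1$. By continuity in $h$, the averaged fidelity changes by less than $\delta$ for a sufficiently good approximation.

Let $S$ have first row $\alpha^T$ and remaining rows forming a basis of $\beta^\perp$. Then $S$ is invertible and $S\beta=e_1$, so $S^{-T}$ has first row $\beta^T$. Apply the symplectic change of variables $(q,p)\mapsto(Sq,S^{-T}p)$ to the $K$-cavity chain. This preserves stability and (3). The result is a one-input filter with impulse response $\operatorname{diag}(\tilde u,\tilde v)$. Apply Lemma 5 and let $\delta\to0$. ∎

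*Proof of Corollary 1:* The first assertion, and $F^*=1$ for Gaussian targets, follow directly from Theorem 2.

If $F^*(\psi)=1$, then $\mathcal P(\psi)=1$. A balanced beam splitter then maps $\psi\otimes\psi$ to a product state. For each quadrature, the sum and difference of two independent copies are therefore independent. By the Kac–Bernstein theorem [26], such a random variable is normal. All quadratures of $\psi$ are thus normal, so $\chi$ is Gaussian. ∎

*Proof of Theorem 3:* Fix a passive filter. For $0\le r\le\frac13$, let $t(r)$ be the first time at which $d(0,t)=r$. Let $\nu$ be the image under $t(\cdot)$ of the uniform distribution on $[0,\frac13]$. Lemma 1 gives

$$
|r-r'|\le d(t(r),t(r'))\le\tfrac23 .
$$

For each such pair of times, $\lambda\ge\frac59$ and $1-\lambda\ge|r-r'|^2$. Lemmas 2 and 3.ii yield

$$
F\le\Big(\frac{9\mathcal P}{20}\Big)^{1/8}\sup_r\ 3\int_0^{1/3}|r-r'|^{-1/4}dr'\le2\,\mathcal P^{1/8}.
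$$

For $\psi=|n\rangle$, Lemma 3.iv gives in the same way

$$
F\le Cn^{-1/3}\sup_r\int_0^{1/3}|r-r'|^{-2/3}dr'\le c_2n^{-1/3}.
$$

For $n=1$, apply the last assertion of Lemma 2 at a lag with $\lambda=\frac13$.

Theorem 1.iii gives $\mathcal G\le F_{\rm pas}$, so it remains to bound $\mathcal G(|n\rangle)$ from below. Let $\psi_n$ be the normalized Hermite function. Two classical facts [22, Chap. VIII] are that $\sup|\psi_n|\le Cn^{-1/12}$ and that

$$
n^{1/12}\psi_n\big(\sqrt{2n+1}+2^{-1/2}n^{-1/6}x\big)\to2^{1/4}\operatorname{Ai}(x)
$$

locally uniformly in $x$. Since $\operatorname{Ai}(0)>0$, one can fix $a>0$ with $\int\operatorname{Ai}(x)e^{-ax^2}dx>0$.

Let $\gamma_n$ be the normalized wave function proportional to $e^{-ax^2}$ in this rescaled variable. It is a pure Gaussian state with amplitude proportional to $n^{1/12}$ and width proportional to $n^{-1/6}$. By dominated convergence, $n^{1/6}\langle\gamma_n,\psi_n\rangle$ tends to a positive constant. Since also $\mathcal G(|n\rangle)>0$ for each $n$, it follows that $\mathcal G(|n\rangle)\ge c_1n^{-1/3}$. ∎
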